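# Generalized Canonical Correlation Analysis with Unknown Gains: A Self-Calibration Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical correlation analysis (GCCA) extracts the subspace shared by several views of the same entities. Its algebraic theory assumes that an entity has the same scale in every view. This paper asks what happens when each row of each view carries an unknown gain, which typically destroys the intersection of the ranges. We show that the views calibrate themselves at a small cost. For a common subspace of dimension $R\ge2$, the individual dimensions in the usual identifiability bound are essentially multiplied by $R/(R-1)$. For any number of views and all dimensions, we determine the number of entities needed for generic identifiability to within one. We determine it exactly for two views, and for more views under mild size conditions. For two views on the boundary, the number of solutions is a higher-dimensional Narayana number. By duality, the results give point counts for unique projective reconstruction in arbitrary dimension.

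**Index Terms.** Generalized canonical correlation analysis, subspace intersection, blind calibration, identifiability, projective reconstruction.

## 1 Introduction

Canonical correlation analysis [1] and its multi-view extension GCCA [2] look for latent variables shared by several descriptions of a set of entities. Each description, or view, is a matrix with one row per entity. Sørensen, Kanatsoulis and Sidiropoulos [3] interpreted GCCA as intersecting the ranges of these matrices. With $N$ views, $I$ entities, $R$ common components and $L_n$ individual components in view $n$, their identifiability condition requires

$$I\ \ge\ R+\frac1{N-1}\sum_{n=1}^N L_n. \tag{1}$$

See [4] for a recent survey and [5] for estimation in noise.

The range of a view is unaffected by mixing its features, but it does change when its rows are rescaled. Such rescaling is common. A sentence and its translation are normalized by different lengths, and a cell is sequenced to a different depth in each assay. Can the common subspace still be identified if every entity has an unknown gain in every view? It is not obvious that this is cheap, since each new entity brings new unknowns.

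Several special cases have been studied under other names.

- Blind calibration against a known subspace [6], whose optimal sample complexity is given in [7], corresponds to $N=2$ and $L_1=0$.
- The existence of a common projection of two point sets is studied in [8] and [9]. These papers concern $N=2$ and $L_1=L_2=1$, with $R=2$ and $R=3$ respectively.
- The problem is dual to projective reconstruction, as Section 5 explains. In arbitrary dimension, the uniqueness theorems of [10]–[12] assume the multiview variety, a Grassmann tensor, or enough correspondences to determine one.

To our knowledge, the least number of entities has not been determined in general.

In this work we show that this number is $I_0$ or $I_0+1$, where

$$I_0=R+1+\left\lceil\frac{R}{R-1}\,\max\left\{\frac1{N-1}\sum_{n}L_n,\ \max_n L_n\right\}\right\rceil. \tag{2}$$

Both values occur. We decide between them for two views, and for any number of views when the individual subspaces have dimension at least $3R-2$ and none is nearly as large as (2) permits. The proofs adapt two known ideas: the transfer of stresses between solutions, from rigidity theory [13], [14], and contact loci, from the study of secant varieties [15]. We also give an algebraic algorithm for larger $I$.

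**Notation.** We work over $\mathbb C$ with the bilinear pairing $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The $i$-th rows of $M$, $C_n$ and $W_n$, written as columns, are $m_i$, $c_{ni}$ and $w_{ni}$. The diagonal entries of $D_n$ and $G_n$ are $d_{ni}$ and $g_{ni}$, and $e_i$ is a standard basis vector. A property is *generic* if it holds outside a proper algebraic subset. It then also holds for almost all real parameters.

## 2 GCCA data model with unknown gains

We observe $N\ge2$ views

$$X_n=D_n\,[M,\ C_n]\,S_n^T,\qquad n=1,\dots,N. \tag{3}$$

Here $M\in\mathbb C^{I\times R}$ is common, $C_n\in\mathbb C^{I\times L_n}$ is individual, and $D_n$ is an unknown invertible diagonal matrix. The model of [3] has every $D_n$ equal to the identity. As there, $[M,C_n]$ and $S_n$ have full column rank.

Only the ranges of the views matter, so we take $S_n$ square, of size $K_n=R+L_n\le I$. Let $Q_n$ consist of the first $R$ columns of $S_n^{-T}$, so that $X_nQ_n=D_nM$.

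A *calibration* consists of invertible diagonal matrices $D_1',\dots,D_N'$ and an $R$-dimensional subspace $\mathcal M'$ such that

$$\mathcal M'\subseteq\bigcap_{n}\operatorname{range}(D_n'^{-1}X_n).$$

Replacing $D_n'$ by $\kappa_nD_n'\Delta$ and $\mathcal M'$ by $\Delta^{-1}\mathcal M'$, with nonzero scalars $\kappa_n$ and one invertible diagonal $\Delta$, gives an *equivalent* calibration. This unavoidable ambiguity does not affect the projection subspaces $\operatorname{range}(Q_n)$.

The model is *identifiable* if, for generic $M,C_1,\dots,C_N$, all calibrations are equivalent. This does not depend on $D_n$ or $S_n$.

If $R=1$, any choice of one vector without zero entries from each range gives a calibration. We therefore assume $R\ge2$ and put

$$a=R-1,\qquad s=I-R-1,\qquad \delta=(N-1)as-R\sum_nL_n. \tag{4}$$

Then $I\ge I_0$ if and only if $\delta\ge0$ and $RL_n\le as$ for all $n$.

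Given a second calibration, write $G_n=D_n'D_n^{-1}$. When $\delta\ge0$, equivalence follows once we show that

$$G_nG_1^{-1}\ \text{is a scalar matrix for every } n. \tag{5}$$

Indeed, (5) places $G_1\mathcal M'$ in $\bigcap_n\operatorname{range}[M,C_n]$. Modulo $\operatorname{range}(M)$, these ranges are generic subspaces of $\mathbb C^{I-R}$. Their codimensions sum to at least $I-R$, because $\delta\ge0$ implies (1). They therefore meet in zero, and $G_1\mathcal M'=\operatorname{range}(M)$.

## 3 A stress approach for self-calibration

### 3.1 Flexes and stresses

Let $f$ map the parameters $\theta=(M,(D_n,C_n,S_n)_n)$ to the data $X=(X_n)_n$. Its domain is a Zariski open subset of a vector space. Every calibration of $X$ extends to a point of $f^{-1}(X)$.

Write a variation as $\dot D_n=D_n\Lambda_n$ and $\dot S_n^T=\Sigma_nS_n^T$. Then

$$D_n^{-1}\dot X_nS_n^{-T}=[\dot M,\dot C_n]+\Lambda_n[M,C_n]+[M,C_n]\Sigma_n .$$

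The last $L_n$ columns can be chosen freely through $\dot C_n$. The first $R$ columns are

$$D_n^{-1}\dot X_nQ_n=\dot M+\Lambda_nM+MA_n+C_nB_n, \tag{6}$$

where $A_n\in\mathbb C^{R\times R}$ and $B_n\in\mathbb C^{L_n\times R}$ are the two left blocks of $\Sigma_n$. Let $\Gamma$ be the linear map sending $(\dot M,(\Lambda_n,A_n,B_n)_n)$ to the $N$ right-hand sides of (6). It depends only on $M$ and the $C_n$.

An element of $\ker\Gamma$ is a *flex*. It is *trivial* if every $B_n$ is zero and every $A_n-A_1$ is scalar. When $M$ has no zero row, the trivial flexes form a space of dimension

$$t=I+R^2+N-1,$$

parametrized by $\Lambda_1$, $A_1$ and $N-1$ scalars. The model is *rigid* at a point if all its flexes there are trivial.

A *stress* is a tuple $(W_n)_n$ annihilating the range of $\Gamma$. Equivalently,

$$\sum_nW_n=0,\qquad w_{ni}^Tm_i=0,\qquad W_n^T[M,C_n]=0. \tag{7}$$

Comparing the dimensions of the domain and codomain of $\Gamma$ gives

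$$\dim\{\text{stresses}\}=\delta+(\dim\ker\Gamma-t)\ \ge\ \delta. \tag{8}$$

The covectors annihilating the range of $df_\theta$ are exactly the tuples

$$Z_n=D_n^{-1}W_nQ_n^T,\qquad (W_n)_n\text{ a stress}. \tag{9}$$

### 3.2 Comparing two calibrations

Let $\mathcal X$ be the closure of the image of $f$. By generic smoothness, $f$ is a submersion over a dense open set of smooth points of $\mathcal X$. So if $\theta$ is generic and $f(\theta')=f(\theta)=X$, both differentials have range $T_X\mathcal X$.

Each covector (9) therefore also comes from a stress $(W_n')_n$ at $\theta'$. Computing $Z_nX_n^T$ in both ways gives

$$W_n'M'^T=G_n\,W_nM^T\,G_n^{-1}. \tag{10}$$

Summing over $n$ proves the following lemma, which turns global uniqueness into a linear question.

**Lemma 3.1.** *For generic parameters, every calibration and every stress satisfy*

$$\sum_n\frac{g_{ni}}{g_{nj}}\,w_{ni}^Tm_j=0\qquad\text{for all } i,j. \tag{11}$$

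Over the open set where $\Gamma$ has maximal rank, the stresses form a vector bundle. Its total space is irreducible and invariant under permutations of the entities. If $W_n\ne0$, then $W_nM^T$ is nonzero with zero diagonal. Hence one of its off-diagonal entries is a nonzero function on the bundle, and by symmetry all of them are. This gives our second lemma.

**Lemma 3.2.** *If generically some stress has $W_n\neq0$, then for a generic stress all off-diagonal entries of $W_nM^T$ are nonzero.*

### 3.3 Test configurations

In an irreducible family of homogeneous linear systems, the dimension of the solution space is generically minimal. One example therefore bounds it. The same holds for a bound that is uniform over an extra parameter in a projective variety, since projection along a projective variety is a closed map. We now build the examples.

Assume that every $R$ rows of $M$ are independent. For a matrix $C$ with $L$ columns that vanishes outside a row set $P$, define

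$$\beta_C:\ \mathbb C^{L\times R}\to\bigoplus_{i\in P}\mathbb C^R/\mathbb Cm_i,\qquad B\mapsto(B^Tc_i\bmod m_i)_{i\in P}.$$

We use the following *frame property*. Suppose $L=R$, $|P|=R+1$, and every $R$ of the vectors $c_i$, $i\in P$, are independent. Then $\ker\beta_C$ is spanned by an invertible matrix, and $\beta_C$ is onto. To see this, change bases so that both sets of vectors are proportional to $e_1,\dots,e_R,\sum_re_r$. The kernel then consists of the scalar matrices, and the target has dimension $R^2-1$.

Put $\Omega=\{R+2,\dots,I\}$, so that $|\Omega|=s$.

**Lemma 3.3.** *Let $C_n$ vanish outside $P_n\subseteq\Omega$.*

*(i) If $\bigcap_nP_n=\emptyset$, every flex has $A_n-A_1$ scalar and $\beta_{C_n}(B_n)=0$ for all $n$.*

*(ii) If the sets $\Omega\setminus P_n$ are pairwise disjoint and every $\beta_{C_n}$ is onto, the only stress is zero.*

*Sets of given sizes $p_n\le s$ can be arranged as in (i) when $\sum_np_n\le(N-1)s$, and as in (ii) when $\sum_np_n\ge(N-1)s$.*

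*Proof.* A flex satisfies $\dot m_i+A_n^Tm_i+B_n^Tc_{ni}\equiv0\pmod{m_i}$. On the first $R+1$ rows, the frame property shows that $A_n-A_1$ is scalar. Hence $B_n^Tc_{ni}\bmod m_i$ is independent of $n$. It vanishes because some view has $c_{ni}=0$. This proves (i).

For (ii), equation (7) says that $(w_{ni})_{i\in P_n}$ annihilates the range of $\beta_{C_n}$, so it is zero. Each $i\in\Omega$ lies outside at most one $P_n$, and $\sum_nW_n=0$. Thus all $W_n$ vanish on $\Omega$. The frame property and $W_n^TM=0$ make the remaining rows vanish too.

For the last assertion, choose the complements $\Omega\setminus P_n$ to cover $\Omega$ or to be disjoint, respectively. ∎

Call $C$ *grouped* if $L$ of its rows, $i_1,\dots,i_L$, form an identity matrix, and its other rows in $P$ are the indicator vectors of disjoint groups of columns.

**Lemma 3.4.** *Let $C$ be grouped.*

*(a) If the groups cover all columns and have size at most $a$, then $\beta_C$ is injective. This can be arranged with $|P|=\lceil RL/a\rceil$.*

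*(b) If every group has size exactly $a$, then $\beta_C$ is onto.*

*(c) If one group contains all columns, so that $|P|=L+1$, then $\beta_C(B)=0$ and $By=0$ with $y\ne0$ imply $B=0$.*

*Proof.* The conditions from the identity rows say that row $l$ of $B$ is $\lambda_lm_{i_l}^T$. A group placed in row $j$ then contributes $\sum_l\lambda_lm_{i_l}\bmod m_j$, summed over the group.

In (a), its vanishing is a relation among at most $R$ rows of $M$, so every $\lambda_l$ is zero.

In (b), first match the targets in the identity rows. The vectors $m_{i_l}$ of a group form a basis modulo $m_j$. Adding multiples of them matches the target in row $j$ without affecting the other rows.

In (c), at most $a$ rows of $M$ are orthogonal to $y$. So at most $a$ of the $\lambda_l$ are nonzero, and the argument for (a) applies. ∎

## 4 Identifiability conditions

### 4.1 Any number of views

Suppose first that $I<I_0$. If $\delta<0$, then (8) gives a nontrivial flex. Otherwise $RL_n>as$ for some $n$, and the system

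$$\Lambda_nM+MA_n+C_nB_n=0$$

has at least $RL_n-as+1\ge2$ independent solutions. Extended by zero, these are flexes, and only a one-dimensional space of them is trivial.

In both cases the generic fiber of $f$ has dimension

$$\dim\ker\Gamma+\sum_nK_nL_n\ >\ t+\sum_nK_nL_n .$$

One equivalence class accounts for at most the right-hand side. It has $I+N-1$ parameters for the gains, $R^2$ for a basis of the common subspace, and $K_nL_n$ for each $C_n$. Hence there are infinitely many classes.

Now suppose that $I>I_0$, that is,

$$RL_n\le a(s-1)\ \text{ for all } n,\qquad R\sum_nL_n\le a(N-1)(s-1). \tag{12}$$

Consider the linear system in $v$ and $\tau\in\mathbb C^N$ given by

$$\Gamma v=(\tau_n\,e_Im_1^T)_n. \tag{13}$$

Its solutions with constant $\tau$ always form a space of dimension at least $t+1$. We claim that generically there are no others. It suffices to give one example whose solution space has dimension $t+1$.

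Take each $C_n$ grouped, with $\lfloor L_n/a\rfloor$ groups of size $a$ and the remaining columns, if any, in one shorter group. For $n\ge2$, put the short group in row $I$. Put all other nonzero rows in $\Omega\setminus\{I\}$.

By (12), each view uses at most $s-1$ rows of this set, and together they use

$$\lceil RL_1/a\rceil+\sum_{n\ge2}\lfloor RL_n/a\rfloor\le(N-1)(s-1).$$

We can therefore arrange that Lemma 3.3(i) applies to the first $I-1$ entities. It shows that $A_n-A_1$ is scalar and that $B_n^Tc_{ni}\in\mathbb Cm_i$ for $i<I$.

In row $I$, subtracting the equation of view 1 gives

$$B_n^Tc_{nI}\equiv(\tau_n-\tau_1)\,m_1\pmod{m_I}.$$

The left side is a combination of at most $a-1$ rows of $M$ indexed by $\Omega\setminus\{I\}$. This is a relation among at most $R$ distinct rows, so $\tau_n=\tau_1$. Lemma 3.4(a) then gives $B_n=0$, and the claim follows.

By symmetry, the claim holds with $e_im_j^T$ in place of $e_Im_1^T$ for any $i\ne j$. Lemma 3.1 says that $\tau_n=g_{ni}/g_{nj}$ makes $(\tau_ne_im_j^T)_n$ orthogonal to every stress, so this tuple lies in the range of $\Gamma$. Thus $g_{ni}/g_{nj}$ is independent of $n$, which is (5). We have proved the following theorem.

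**Theorem 4.1.** *Consider model (3) with any $N\ge2$, $R\ge2$ and $L_1,\dots,L_N\ge0$. If $I<I_0$, generic views have infinitely many inequivalent calibrations. If $I>I_0$, the model is identifiable.*

### 4.2 Two views

Let $N=2$ and $k=I-R-L_1-L_2$, so that $\delta=Rk-(I-1)$.

If $\delta>0$, there is a nonzero stress by (8), and $W_2=-W_1$. By Lemma 3.2 we may assume $w_{1i}^Tm_j\ne0$ for all $i\ne j$. Equation (11) then reads $g_{1i}/g_{1j}=g_{2i}/g_{2j}$, which is (5).

If $\delta=0$, take any two generic subspaces $U_1,U_2\subset\mathbb C^I$ of dimensions $K_1,K_2$. The orbit of $U_2$ under invertible diagonal matrices has dimension $I-1$, and only scalars stabilize $U_2$. The Schubert variety

$$\{U:\ \dim U=K_2,\ \dim(U\cap U_1)\ge R\}$$

has codimension $Rk=I-1$ and is indexed by the rectangular partition $(k^R)$.

By Kleiman's transversality theorem [16], this variety meets the orbit closure transversally. The intersection points lie in the orbit itself and satisfy $\dim(U\cap U_1)=R$. They correspond bijectively to the classes of calibrations.

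Klyachko's formula [17] states that a generic orbit closure in the Grassmannian of $K$-planes in $\mathbb C^I$ has intersection number

$$\sum_{j=0}^K(-1)^j\binom Ij\,\mathsf s_\lambda(1^{K-j})$$

with the Schubert class of a partition $\lambda$ of $I-1$. Here $\mathsf s_\lambda(1^r)$ is the Schur polynomial evaluated at $r$ ones. Our count is therefore $\nu_{L_2}$, where

$$\nu_l=\sum_{j=0}^{l}(-1)^j\binom{Rk+1}{j}\,\mathsf s_{(k^R)}(1^{R+l-j}). \tag{14}$$

The value $\mathsf s_{(k^R)}(1^{R+r})$ counts plane partitions in an $R\times k\times r$ box. By the theory of $P$-partitions [18], $\nu_l$ counts the linear extensions of the naturally labelled $R\times k$ grid with $l$ descents. These are the higher-dimensional Narayana numbers [19]. A descent interpretation of Klyachko's formula also appears in [20].

The grid is a graded poset, so the sequence $\nu_0,\dots,\nu_{(R-1)(k-1)}$ is symmetric and unimodal [21]. Its last index equals $L_1+L_2$, and $\nu_0=1$.

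If $L_1,L_2\ge1$, then $k\ge2$ and $Rk\ge6$. The rectangle contains at least two partitions of each size from $2$ to $Rk-2$, so

$$\nu_{L_2}\ge\nu_1=\binom{R+k}{R}-Rk-1\ge Rk-3\ge3 .$$

In every case the count is positive. Hence $f$ is dominant, and the count applies to generic parameters of (3). Theorem 4.2 collects these conclusions.

**Theorem 4.2.** *For $N=2$, the generic number of inequivalent calibrations is infinite if $\delta<0$, equals $\nu_{L_2}$ if $\delta=0$, and equals one if $\delta>0$. In particular, for $L_1,L_2\ge1$ the model is identifiable if and only if*

$$I>R+1+\frac{R}{R-1}(L_1+L_2).$$

### 4.3 The exact threshold for more views

For $N\ge3$, a model just above the threshold may have only one stress up to scale. Then (11) supplies one equation for each pair $(i,j)$, whereas Section 4.1 used $N-1$. A second-order argument, given in the Appendix, closes this gap.

**Theorem 4.3.** *Suppose that $L_n\ge3R-2$ and $I\ge R+2+\frac{R}{R-1}L_n$ for every $n$. Then model (3) is identifiable if and only if*

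$$I>R+1+\frac{R}{R-1}\cdot\frac1{N-1}\sum_{n=1}^NL_n. \tag{15}$$

Inequality (15) is $\delta>0$. The second hypothesis exceeds a necessary condition of Theorem 4.1 by only one entity. When all $L_n$ equal $L$ and $N\le L+1$, it follows from $\delta\ge0$.

## 5 Further Discussion and Insights

**The cost of unknown gains.** Compared with (1), the individual dimensions in (15) grow by the factor $R/(R-1)$. A larger common subspace thus makes calibration cheaper. The views cannot be calibrated one common component at a time, since a single component says nothing about the gains.

**The extra entity can be needed when $\delta>0$.** Let $N=3$, $L_n=1$, $R\ge5$ and $I=R+3$. Then $I=I_0$ and $\delta=R-4>0$.

The spaces $\ker[M,C_n]^T$ are three generic planes in the three-dimensional space $\ker M^T$. Choose a basis $u_1,u_2,u_3$ such that the $n$-th plane is spanned by the two vectors other than $u_n$. Taking products and quotients entrywise, let $\mathcal M'$ annihilate $1/u_1,1/u_2,1/u_3$, and put

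$$G_n=\operatorname{diag}\big(u_n/(u_1u_2u_3)\big).$$

Then $G_n$ maps the $n$-th plane into the annihilator of $\mathcal M'$. Hence $G_n\mathcal M'\subseteq\operatorname{range}[M,C_n]$, although (5) fails.

This is the ambiguity of one-dimensional cameras from [10], expressed in GCCA terms. It shows that the hypotheses of Theorem 4.3 cannot both be dropped.

**Projective reconstruction.** Let the columns of $Y$ be a basis of $\ker M^T$. Its rows are $I$ points of $\mathbb P^s$, the Gale transform [22] of the rows of $M$. A basis of $\ker X_n^T$ has the form $D_n^{-1}Y\Pi_n^T$, where $\Pi_n$ is a linear projection, or camera, from $\mathbb P^s$ to $\mathbb P^{h_n}$ with $h_n=s-L_n$.

The rows of this basis are the images of the points. Classes of calibrations are therefore the projective reconstructions in which the scene spans $\mathbb P^s$ and avoids the camera centers. All three theorems apply with $R=I-s-1$.

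For example, let $h_1,h_2<s$ and $I\ge s+3$. By Theorem 4.2, two generic images of $I$ generic points determine the scene uniquely over $\mathbb C$ if and only if

$$(I-s-1)(h_1+h_2-s)>s .$$

At equality, (14) counts the reconstructions. For $s=3$ and $h_1=h_2=2$, this recovers the classical three solutions for seven points and uniqueness for eight.

## 6 Algorithmic framework

With more entities, the calibration can be computed by linear algebra. The following method adapts the eight-point algorithm [23].

**Step 1.** Find all $\Phi\in\mathbb C^{K_1\times K_2}$ for which $X_1\Phi X_2^T$ has zero diagonal.

**Step 2.** Let $\hat Q_1$ be a basis of the sum of their ranges, and set $\hat M=X_1\hat Q_1$.

**Step 3.** For each $n\ge2$, find a nonzero solution of $\hat D_n\hat M=X_n\hat Q_n$ with $\hat D_n$ diagonal.

The method is generically exact when $I\ge K_1K_2-\binom R2$ and $RL_n\le as$ for all $n$.

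To see this, note that a bilinear form vanishes on all pairs $((m,c_1),(m,c_2))$ exactly when it is a skew form on the common coordinates. The corresponding tensors therefore span a space of dimension $K_1K_2-\binom R2$, and that many generic rows span it. Step 1 returns $\{Q_1AQ_2^T:A^T=-A\}$, so Step 2 returns $\operatorname{range}(Q_1)$.

Up to invertible changes of variables, Step 3 solves $\Lambda M=MA+C_nB$. For a grouped $C_n$ supported in $\Omega$, the frame property and Lemma 3.4(a) leave a one-dimensional solution space. The same holds generically, so $\hat D_n$ is proportional to $D_nD_1^{-1}$.

## 7 Examples

The table evaluates the formulas for $L_n=L$. No simulations are involved. The first four rows use dimensions considered in [3].

| $N$ | $R$ | $L$ | Least $I$, known gains | Least $I$, unknown gains | Theorems |
|---|---|---|---|---|---|
| 2 | 100 | 100 | 300 | 304 | 4.2 |
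| 3 | 100 | 100 | 250 | 253 or 254 | 4.1 |
| 6 | 50 | 1000 | 1250 | 1276 | 4.1, 4.3 |
| 5 | 70 | 230 | 358 | 363 | 4.1, 4.3 |
| 3 | 2 | 4 | 8 | 16 | 4.1, 4.3 |
| 2 | 3 | 2 | 7 | 11 | 4.2 |

In the first row, four additional entities pay for 303 unknown relative gains. In the last row, $I=10$ lies on the boundary and gives $175-10\cdot20+45=20$ calibrations.

## 8 Conclusion

The common subspace of GCCA remains identifiable under unknown entity gains, provided it has dimension at least two. The required number of entities is $I_0$ or $I_0+1$, and Theorems 4.2 and 4.3 decide which in their respective settings. The single value $I=I_0$ remains unclassified for $N\ge3$ outside the hypotheses of Theorem 4.3. Efficient recovery near the threshold and the effect of noise are also left open.

## Appendix: Proof of Theorem 4.3

The hypotheses say that $L_n>3a$ and $RL_n\le a(s-1)$. In particular, $L_n+3\le s-1$. The case $\delta<0$ is covered by Theorem 4.1.

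### A.1 A family with two calibrations

Consider the irreducible family

$$C_n=[G_nM',\ F_n], \tag{16}$$

where $M,M'\in\mathbb C^{I\times R}$, the diagonal matrices $G_n$, and the matrices $F_n$ are unrestricted. Each $F_n$ has $L_n-R\ge2a$ columns.

**Property 1.** *If a generic member of (16) has a nonzero stress, then it is rigid, and each view has $W_n\ne0$ in some stress.*

*Proof.* Let $\mathcal A$ be the set of views on which some stress is nonzero. The stresses of the whole model are those of the submodel on $\mathcal A$. Put $p_n=L_n+3$.

First let $G_n$ be a zero-one matrix supported on $R+1$ rows. Let $F_n$ be grouped on $L_n-R+2$ other rows, with two groups of size $a$. Then $C_n$ uses $p_n$ rows, and $\beta_{C_n}$ is onto by the frame property and Lemma 3.4(b).

If $\sum_{\mathcal A}p_n\ge(|\mathcal A|-1)s$, Lemma 3.3(ii) would show that the submodel generically has no nonzero stress. Hence $\sum_{\mathcal A}p_n<(|\mathcal A|-1)s$.

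Next let $G_n$ be a zero-one matrix supported on $R+2$ rows. Let $F_n$ be grouped on $L_n-R+1$ other rows, as in Lemma 3.4(c). Again $C_n$ uses $p_n$ rows. For generic $M'$, the map $\beta_{G_nM'}$ is injective, because the additional row excludes the invertible matrix left by the frame property.

Write $B_n^F$ for the rows of $B_n$ that correspond to $F_n$. Arranging the row sets as in Lemma 3.3(i), we obtain:

> For any nonzero vectors $y_n$, a flex of the submodel with $B_n^Fy_n=0$ for all $n\in\mathcal A$ is trivial.

The $y_n$ range over projective spaces, so this statement also holds generically in the family.

At a generic member, the rank of the submodel's map $\Gamma$ is locally constant. Any flex $v$ therefore extends along any variation $\dot F_n$. Differentiating $\Gamma v=0$ and pairing with a stress gives

$$\langle W_n,\dot F_nB_n^F\rangle=0 .$$

Since $\dot F_n$ is arbitrary, $B_n^FW_n^T=0$. Taking $y_n$ to be a nonzero row of $W_n$ shows that the submodel is rigid.

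By (8), its stress space has dimension $\delta_{\mathcal A}$, the value of $\delta$ for these views. The stress space of the whole model has dimension at least

$$\delta=\delta_{\mathcal A}+\sum_{n\notin\mathcal A}(as-RL_n).$$

The two stress spaces coincide and each summand is positive. Hence $\mathcal A$ contains every view. ∎

### A.2 The case $\delta=0$

A generic member of (16) has no nonzero stress. Otherwise Property 1 would make it rigid, contradicting (8). So $df_\theta$ is onto at a corresponding parameter point $\theta$.

The same data arise from a point $\theta'$ with gains $D_nG_n$, common factor $M'$, and individual factors $[G_n^{-1}M,\ G_n^{-1}F_n]$. This exchange is a birational involution of the family (16), so $df_{\theta'}$ is also onto.

By the implicit function theorem, all nearby data have one preimage near $\theta$ and another near $\theta'$. These give inequivalent calibrations, because $G_2G_1^{-1}$ is not scalar. Uniqueness thus fails on a nonempty Euclidean open set of parameters, and the model is not identifiable.

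### A.3 The case $\delta>0$

By (8) and Property 1, there is a rigid point at which every view carries a nonzero stress. The map $\Gamma$ has maximal rank there, so every view also carries a nonzero stress at a generic point of the full model.

**Property 2.** *Generically the following holds for every entity $i$ and view $n_0$. A flex of the model with entity $i$ deleted is trivial whenever $B_n$ has a nonzero kernel for every $n\ne n_0$.*

*Proof.* Use Lemma 3.4(a) for view $n_0$ and Lemma 3.4(c) for the other views. Each uses at most $s-1$ rows. Since $L_n+1<RL_n/a-2$ and $\delta>0$, the total number used is less than

$$\frac Ra\sum_nL_n+1-2(N-1)\ \le\ (N-1)(s-1).$$

Lemma 3.3(i), applied with $I-1$ entities, gives an example with the stated property. It holds uniformly over the kernel vectors, and hence generically. ∎

Let $X=f(\theta)=f(\theta')$ with $\theta$ generic. We must prove (5).

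We may assume that $\theta'$ also has Property 2 and that every $R$ rows of $M'$ are independent. Indeed, the generic fiber of $f$ has pure dimension, and a fixed proper closed subset meets it in smaller dimension. Such points $\theta'$ are therefore dense in the fiber, and (5) is a closed condition.

Choose a covector $Z$ as in (9) such that all off-diagonal entries of all $W_nM^T$ are nonzero. Lemma 3.2 permits this. By (10), the same holds at $\theta'$. In particular, all $w_{ni}$ and $w_{ni}'$ are nonzero.

**Step 1: a bilinear form shared by both solutions.** Choose a holomorphic function $\varphi$ near $X$ that vanishes on $\mathcal X$ and satisfies $d\varphi_X=Z$. Let $H$ be the restriction of $-d^2\varphi_X$ to $T_X\mathcal X$. Differentiating $\varphi\circ f=0$ twice gives

$$H(df\,u,\ df\,v)=\langle Z,\ d^2f(u,v)\rangle$$

at both $\theta$ and $\theta'$.

Fix an entity $i$. Let $T_i\subseteq T_X\mathcal X$ consist of the tangent vectors supported on row $i$, written as $\xi=(\xi_n)_n$ with $\xi_n\in\mathbb C^{K_n}$.

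Varying only row $i$ of each $C_n$, by $\dot c_n$, gives a vector $\chi\in T_i$. Its components $\chi_n$ range independently over $\ker Q_n^T$. For this variation $u$ and any variation $v$, the mixed second derivative of (3) is

$$D_n\big(\Lambda_n[0,\dot C_n]+[0,\dot C_n]\Sigma_n\big)S_n^T .$$

Pairing with (9) gives, for $\xi=df_\theta\,v$,

$$H(\chi,\xi)=\sum_n\dot c_n^{\,T}B_nw_{ni}. \tag{17}$$

If $\xi\in T_i$, then $v$ restricts to a flex of the model without entity $i$.

Suppose that $\xi$ lies in the radical of $H|_{T_i}$. Then (17) gives $B_nw_{ni}=0$ for all $n$, so that flex is trivial by Property 2. By (6), the vector $Q_n^T\xi_n/d_{ni}$ is independent of $n$ modulo $m_i$. The same argument at $\theta'$ shows that, on this radical,

$$Q_n'^T\xi_n/d_{ni}'\ \bmod m_i'\quad\text{is independent of } n. \tag{18}$$

**Step 2: the two solutions overlap in the same subspace in every view.** Define

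$$J_n=\{z:Q_nz\in\operatorname{range}Q_n'\},\qquad J_n'=\{z:Q_n'z\in\operatorname{range}Q_n\}.$$

Row $i$ of (9) shows that $w_{ni}\in J_n$ and $w_{ni}'\in J_n'$.

Take $z\in J_2'$ with $z^Tm_i'=0$, and define a functional on $T_i$ by

$$\ell(\eta)=z^T\big(Q_1'^T\eta_1/d_{1i}'-Q_2'^T\eta_2/d_{2i}'\big).$$

By (18), it vanishes on the radical. Hence $\ell=H(\cdot,\xi)$ for some $\xi\in T_i$.

Evaluate this identity on the vectors $\chi$. Since $z\in J_2'$, the value $\ell(\chi)$ depends only on $\dot c_1$. Equation (17) then gives $B_nw_{ni}=0$ for all $n\ne1$. Property 2 forces $B_1=0$ as well, so $\ell(\chi)=0$ for all $\chi$. Thus $Q_1'z$ annihilates $\ker Q_1^T$, which means $z\in J_1'$.

We have shown that $J_2'\cap(m_i')^\perp\subseteq J_1'$ for every $i$. These subspaces are nonzero, since they contain $w_{2i}'$, and each has codimension at most one in $J_2'$. If they did not span $J_2'$, they would all coincide. A nonzero vector would then be orthogonal to every row of $M'$, which is impossible. Hence $J_2'\subseteq J_1'$.

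The choice of the two views was arbitrary, so all $J_n'$ equal one subspace $J'$. Exchanging $\theta$ and $\theta'$ shows that all $J_n$ equal one subspace $J$.

**Step 3: the gains agree.** By definition $Q_nJ=Q_n'J'$. Multiplying by $X_n$ gives $MJ=G_nM'J'$ for every $n$. So the diagonal matrix $G_nG_1^{-1}$ preserves $MJ$, which is therefore the direct sum of its intersections with the eigenspaces.

A nonzero vector in $\operatorname{range}(M)$ has at most $R-1$ zeros. Since $I\ge2R-1$, no two such vectors have disjoint supports. Hence $MJ$ lies in a single eigenspace.

Finally, $MJ$ contains $Mw_{11}$ and $Mw_{12}$, which vanish only in coordinates 1 and 2 respectively. That eigenspace is a coordinate subspace, so it is all of $\mathbb C^I$. This proves (5). ∎

## References

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, 1971.

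[3] M. Sørensen, C. I. Kanatsoulis, and N. D. Sidiropoulos, "Generalized canonical correlation analysis: A subspace intersection approach," arXiv:2003.11205, 2020.

[4] P. A. Karakasis and W. Saad, "From common information to canonical correlation analysis and beyond," arXiv:2610.28978, 2026.

[5] X. Song, Y. Yang, and C. Ma, "Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data," arXiv:2609.05617, 2026.

[6] L. Balzano and R. Nowak, "Blind calibration of sensor networks," *Proc. IPSN*, 2007.

[7] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[8] S. Agarwal, E. Connelly, A. Crannell, T. Duff, and R. R. Thomas, "A computer vision problem in flatland," arXiv:2501.05429, 2025.

[9] G. Ottaviani and R. R. Thomas, "When is one pinhole camera image equal to some other pinhole camera image?" arXiv:2603.14172, 2026.

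[10] R. Hartley and F. Schaffalitzky, "Reconstruction from projections using Grassmann tensors," *Int. J. Comput. Vis.*, vol. 83, 2009.

[11] B. Nasihatkon, R. Hartley, and J. Trumpf, "On projective reconstruction in arbitrary dimensions," *Proc. CVPR*, 2014.

[12] A. Ito, M. Miura, and K. Ueda, "Projective reconstruction in algebraic vision," arXiv:1710.06205, 2017.

[13] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[14] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[15] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[16] S. L. Kleiman, "The transversality of a general translate," *Compositio Math.*, vol. 28, 1974.

[17] A. A. Klyachko, "Orbits of a maximal torus on a flag space," *Funct. Anal. Appl.*, vol. 19, 1985.

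[18] R. P. Stanley, *Enumerative Combinatorics*, vol. 1 (2nd ed.), §3.15, and vol. 2, §7.21. Cambridge University Press.

[19] R. A. Sulanke, "Generalizing Narayana and Schröder numbers to higher dimensions," *Electron. J. Combin.*, vol. 11, 2004.

[20] P. Nadeau and V. Tewari, "The permutahedral variety, mixed Eulerian numbers, and principal specializations of Schubert polynomials," *Int. Math. Res. Not.*, 2023.

[21] V. Reiner and V. Welker, "On the Charney–Davis and Neggers–Stanley conjectures," *J. Combin. Theory Ser. A*, vol. 109, 2005.

[22] D. Eisenbud and S. Popescu, "The projective geometry of the Gale transform," *J. Algebra*, vol. 230, 2000.

[23] H. C. Longuet-Higgins, "A computer algorithm for reconstructing a scene from two projections," *Nature*, vol. 293, 1981.
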